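# Beyond the Interpolation Threshold in a Two Layer ReLU Network for Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In the usual picture of double descent, the weights of an almost unregularized model blow up at a single sample ratio. We show that a ReLU classifier trained to global optimality behaves differently. We work with the model of Abeykoon, Beknazaryan and Sang: one hidden ReLU unit, square loss, ridge parameter $\lambda$, and $n\approx\alpha d$ samples from a Gaussian mixture in $\mathbb R^d$. Their fixed-point equations fail for small $\lambda$. We find the correct limit as $\lambda\downarrow0$ below an explicit interpolation threshold $\alpha_*>1$. At $\alpha_*$, the squared weight norm is asymptotic to an explicit multiple of $(\lambda\log(1/\lambda))^{-2/3}$. On a whole interval above $\alpha_*$ it still diverges, with exact order $\lambda^{-2/3}$. For large $\alpha$ it is bounded, and when the positive class dominates, the return to bounded weights is discontinuous. No convexity, stability or uniqueness assumption is used.

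## 1 Introduction

The test error of a learning method need not improve monotonically with the ratio of samples to parameters. It may fall, rise to a peak where exact fitting of the data stops being possible, and fall again. Belkin, Hsu, Ma and Mandal [2] named this behavior double descent. In linear least squares the peak comes from a divergence of the weights at $n=d$, and the weights are bounded at every other ratio.

Abeykoon, Beknazaryan and Sang [1] studied this question for a classifier with a ReLU unit. Their main result [1, Theorem 5.1] asserts that the norm, alignment and bias of the empirical risk minimizer converge to the solution of four scalar equations, which place the peak at $n=d$. Their derivation writes the ReLU as $(z+|z|)/2$ and loses the term $|z|/2$. That term makes the risk non-convex, and we show that it changes both the location and the nature of the singularity.

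### 1.1 Earlier results on exact asymptotics

For convex losses, classification of Gaussian mixtures is well understood [5, 8], through Gordon's inequality [6] and the convex Gaussian min-max theorem [14]. Vilucchio et al. [16] treat non-convex losses that are weakly convex and satisfy a stability condition. Montanari and Saeed [9] study when a non-convex landscape becomes trivial. The ReLU loss has a concave corner, so it is not weakly convex.

A variational formula is now known for the free energy of the spherical perceptron with any bounded continuous potential [10]; see also [4]. Camilli et al. [3] give bounds for non-convex losses, and an exact Gaussian-mixture formula for convex ones. These results do not determine how the norm of a non-convex minimizer behaves as the penalty vanishes, which is the regime of double descent.

The closest precedent for our threshold is the replica calculation of Schönsberg, Roudi and Treves [12]. They obtained the storage capacity of a ReLU unit whose targets are independent of its inputs.

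### 1.2 Our contribution

Let $\alpha=n/d$, and let $r$ be the normalized squared norm of a global minimizer. Theorem 4.5 establishes the following as $\lambda\downarrow0$.

- For $\alpha<\alpha_*$, the norm, alignment and bias have explicit finite limits. Since $\alpha_*>1$, this disproves [1, Theorem 5.1] for every class proportion.
- At $\alpha=\alpha_*$, we find the rate of divergence, including its constant.
- On an open interval above $\alpha_*$, we have $r\asymp\lambda^{-2/3}$. The network abandons some positive samples and fits all other samples with vanishing error.
- For large $\alpha$, the norm is bounded. If the positive class is sufficiently dominant, $r$ jumps from order $\lambda^{-2/3}$ to order one as $\alpha$ varies.

The first item uses standard Gaussian comparison methods. The main new tool is Proposition 4.3, which says that margin and abandoned samples can be exchanged at a linear rate in both directions. We prove it without computing the value of the underlying combinatorial problem. To our knowledge, the divergent phase and its exponent have not been obtained before.

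## 2 The network with ReLU activation

### 2.1 Student model

Let $\sigma(z)=\max(0,z)$. A *network* is a pair $(\beta,b)\in\mathbb R^d\times\mathbb R$. On input $x_i$ it outputs $\sigma(z_i)$, where
$$z_i=x_i^T\beta/\sqrt d+b .$$
It predicts $+1$ if $z_i>0$, and $-1$ otherwise.

### 2.2 Teacher model

The labels are independent, with $\mathbb P(y_i=\pm1)=\rho_{\pm1}\in(0,1)$. The inputs are $x_i=y_i\eta/\sqrt d+\epsilon_i$, where $\eta,\epsilon_1,\dots,\epsilon_n$ are independent standard Gaussian vectors, independent of the labels. Let $P$ and $N$ be the sets of positive and negative samples. Put $\alpha_+=\alpha\rho_1$ and $\alpha_-=\alpha\rho_{-1}$.

### 2.3 Loss and risk

As in [1], we minimize
$$\hat R_n=\sum_{i=1}^n\tfrac12\big(1-y_i\sigma(z_i)\big)^2+\tfrac\lambda2\|\beta\|^2,\qquad\lambda>0,$$
over $(\beta,b)$, and we set $r=\|\beta\|^2/d$ and $s=\beta^T\eta/d$. Then $2\hat R_n/d=|N|/d+J$, where
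$$J=L+\lambda r,\qquad L=\frac1d\sum_{i\in P}(1-\sigma(z_i))^2+\frac1d\sum_{i\in N}\big(2\sigma(z_i)+\sigma(z_i)^2\big).$$
The minimum is attained. Indeed, the penalty bounds $\beta$, and for bounded $\beta$ the loss diverges as $b\to\infty$ and is constant for very negative $b$.

A network *interpolates* if $L=0$. A positive sample is *abandoned* if $z_i\le0$. We split the loss as
$$L=k+\varepsilon^2,\qquad k=\frac1d\#\{i\in P:z_i\le0\},\qquad \varepsilon\ge0 .$$

### 2.4 Asymptotic setting

We fix $\rho_1,\alpha,\lambda$ and let $d\to\infty$ with $n/d\to\alpha$. **All estimates involving the data are asserted with probability tending to one.** The symbol $o(1)$ denotes a term tending to zero in probability. A statement about "the minimizer" holds for all global minimizers simultaneously.

The limit $\lambda\downarrow0$ is taken afterwards. Thus $r\sim f(\lambda)$ means that, for every $\delta>0$ and every sufficiently small fixed $\lambda$, we have $|r/f(\lambda)-1|\le\delta$ with probability tending to one. The symbols $\to$ and $\asymp$ are read in the same way. Constants $C$ may change from line to line, and never depend on $d$ or $\lambda$.

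## 3 Generalization

For $\beta\ne0$, introduce the variables
$$h=r^{-1/2},\qquad a=h(b+s-1),\qquad c=h(b-s).\tag{3.1}$$
In these variables, [1, Theorem 4.1] takes the following form. Here $\Phi$ is the standard normal distribution function.

**Lemma 3.1.** The test error is $\rho_1\Phi(-a-h)+\rho_{-1}\Phi(c)$.

*Proof.* Given its label $y$, a fresh sample has preactivation with law $\mathcal N(b+ys,r)$. ∎

## 4 Regularized empirical risk

Condition on $\eta$ and the labels. It suffices to treat deterministic sequences with $\mu:=\|\eta\|/\sqrt d\to1$ and $|P|/d\to\alpha_+$. Rotate $\eta$ onto the first coordinate axis. With $w=\beta/\sqrt d$, we have $s=\mu w_1$ and
$$z_i=b+\mu y_iw_1+(\Gamma w)_i .$$
Here $\Gamma=(g,G)$ is an $n\times d$ standard Gaussian matrix with first column $g$. For $x\in\mathbb R^n$ put $\|x\|_d=\|x\|/\sqrt d$. The symbol $\operatorname{dist}$ always refers to this norm.

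Let $X$ be a standard normal variable independent of a label $y$, and define
$$\chi=\sup_{s,b}\ \mathbb E\big[2y\,\sigma(b+s(y+X))-\sigma(b+s(y+X))^2\big].$$
We have $\chi>0$, because $\mathbb E[y\sigma(y+X-x)]>0$ for large $x$ and the pair $(s,b)=(1,-x)$ can be scaled down. Applying the law of large numbers to $w=(s,0,\dots,0)$ gives, for each $\chi'<\chi$,
$$\min J\le\alpha(\rho_1-\chi')+C_{\chi'}\lambda.\tag{4.1}$$

Except in Theorem 4.5(e), $\alpha$ lies in a compact interval $\mathcal A\subset(0,1/\rho_1)$, on which constants may depend. Put $\zeta=\chi\min\mathcal A/4$ and $k_1=\alpha_+-\zeta$. For small $\lambda$, (4.1) shows that the minimizer satisfies
$$k\le J\le k_1-\zeta,\qquad\varepsilon\le1,\qquad r\le1/\lambda.\tag{4.2}$$
In particular $h\ge\sqrt\lambda$, so terms $o(1)$ are negligible compared with $h$.

### 4.1 Normalized networks

For a triple $(a,c,v)\in\mathbb R\times\mathbb R\times\mathbb R^d$, define
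$$Z=a\mathbf 1_P+c\mathbf 1_N+\Gamma v,\qquad H=c-a+2\mu v_1 .$$
We call $H$ the *margin*, and we call the triple a *unit triple* if $\|v\|=1$. Let $\mathcal C_k$ be the closed cone of vectors with nonpositive entries and at most $kd$ nonzero entries in $P$.

A network with $\beta\neq0$ gives a unit triple through (3.1) and $v=hw$. For this triple,
$$Z=h(z-\mathbf 1_P),\qquad H=h,\qquad\operatorname{dist}(Z,\mathcal C_k)\le h\varepsilon.\tag{4.3}$$
For the last inequality, set to zero the entries of $Z$ at positive samples that are not abandoned, and its positive entries in $N$.

Conversely, a triple with $H>0$ gives the network $w=v/H$, $b=(c+\mu v_1)/H$, for which $z=\mathbf 1_P+Z/H$. Therefore
$$Z\in\mathcal C_k,\ H>0\quad\Longrightarrow\quad\text{some network has }L\le k\text{ and }r=\|v\|^2/H^2.\tag{4.4}$$

For a unit triple and $k\le k_1$, write $D=\operatorname{dist}(Z,\mathcal C_k)$. The triangle inequality gives
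$$\max\Big\{|a|\sqrt{|P|/d-k},\ \sigma(c)\sqrt{|N|/d}\Big\}\le D+\|\Gamma\|_{\rm op}/\sqrt d\le D+2+\sqrt\alpha.\tag{4.5}$$
Thus $|a|$, $c$ and $H$ are at most $C(1+D)$.

Finally, $\beta=0$ forces $L\ge\min(\alpha_+/4,\alpha_-)-o(1)$. So a network with sufficiently small $L$ has $\beta\neq0$, and then $h\le C(1+h\varepsilon)$ shows that $h$ is bounded.

### 4.2 The scalar problem and the interpolation threshold

Let $\psi_j(c)=\mathbb E\,\sigma(c+X)^j$, and set
$$T(a,c)=\alpha_+(1+a^2)+\alpha_-\psi_2(c),$$
$$Q(a,c,h)=T(a,c)+\tfrac14(h+a-c)^2-1,\qquad q_\alpha(h)=\min_{a,c}Q(a,c,h).$$
The function $Q$ is smooth, jointly convex, and strongly convex in $(a,c)$. Its minimizer depends smoothly on $(\alpha,h)$ and is characterized by
$$t:=\tfrac12(h+a-c)=-2\alpha_+a=2\alpha_-\psi_1(c).\tag{4.6}$$
In particular $t>0>a$. The function $q_\alpha$ is convex, with $\partial_hq=t>0$ and $\partial_\alpha q=T/\alpha>0$.

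Since $\alpha_+-1<q_\alpha(0)<Q(0,0,0)=\alpha_++\alpha_-/2-1$, there is a unique $\alpha_*$ with $q_{\alpha_*}(0)=0$, and
$$1<\frac2{1+\rho_1}<\alpha_*<\frac1{\rho_1}.$$
For $\alpha\le\alpha_*$, equations (4.6) together with
$$\alpha_+(1+a^2)+\alpha_-\psi_2(c)+t^2=1\tag{4.7}$$
have a unique solution $(\bar a,\bar c,\bar t,\bar h)$ with $\bar h\ge0$. It has $\bar h>0$ exactly when $\alpha<\alpha_*$. At $\alpha_*$ we denote it by $(a_*,c_*,t_*,0)$. Writing $\Delta=\alpha-\alpha_*$, we have
$$q_\alpha(h)\sim\frac{1-t_*^2}{\alpha_*}\,\Delta+t_*h\qquad\text{as }(\Delta,h)\to0\text{ with }\Delta,h\ge0.\tag{4.8}$$

The next two propositions connect $Q$ with the data. They and Proposition 4.3 are proved in the supplementary material. Put
$$W(k)=2k\big(1+\log(1/k)\big),\qquad W(0)=0,\qquad\nu(x)=\frac{x}{2\log(1/x)} .$$

**Proposition 4.1.** Uniformly over $0\le k\le k_1$ and unit triples with $H\ge0$ and $D=\operatorname{dist}(Z,\mathcal C_k)\le1$,
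$$Q(a,c,H)\le3D+\big(\sqrt{W(k)}+|a|\sqrt k\big)^2+o(1).$$

**Proposition 4.2.** Fix $h>0$.

1. If $q_\alpha(h)<0$, some network has $L=0$ and $r\le h^{-2}+o(1)$.
2. For every $\theta>1$ there is $\delta_0>0$ such that, if $0\le\Delta\le\delta_0$ and $h\le\delta_0$, some network has $L\le\theta\,\nu(q_\alpha(h))$ and $r\le h^{-2}+o(1)$.

Part 1 and the case $k=D=0$ of Proposition 4.1 show that $\alpha_*$ is the interpolation threshold.

### 4.3 The price of margin

At a fixed $\alpha>\alpha_*$ these two bounds do not match, so they cannot detect a penalty that tends to zero. We therefore compare the non-convex problem with itself. For a constant $K$, define
$$M(k)=\max_{\text{unit triples}}\big\{H-K\operatorname{dist}(Z,\mathcal C_k)\big\},\qquad0\le k\le k_1.$$
By (4.3), every network with $\beta\ne0$ and $k\le k_1$ satisfies
$$M(k)\ge h(1-K\varepsilon).\tag{4.9}$$

**Proposition 4.3.** One can choose $K$, depending only on $\rho_1$ and $\mathcal A$, so that the following hold.

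1. For every $k\le k_1$ with $M(k)>0$, some unit triple has $Z\in\mathcal C_k$ and $H\ge\min\{1,M(k)\}$.
2. For each $k_0>0$ there is a constant $\Lambda$ such that, uniformly over $k_0\le k\le k'\le k_1$,
$$\frac{k'-k}{3K}-o(1)\le M(k')-M(k)\le\Lambda(k'-k)+o(1).$$

A margin $h$ therefore costs a loss of order $h$, while the penalty is $\lambda/h^2$. The next lemma balances the two.

**Lemma 4.4.** Fix $k_0>0$. There are $h_0,C>0$ with the following property for small $\lambda$. Suppose the minimizer has $\beta\neq0$ and $k\ge2k_0$, and that either $h\le h_0$ or $K\varepsilon\le1/4$. Then
$$\lambda/C\le h^3\le C\lambda,\qquad\varepsilon^2\le Ch .$$

*Proof.* By optimality, Proposition 4.3(1) and (4.4), whenever $k'\le k_1$ and $M(k')>0$ we have
$$k+\varepsilon^2+\lambda h^{-2}\le k'+\lambda\max\{1,M(k')^{-2}\}.\tag{4.10}$$

Suppose first that $h\le h_0$, and take $k'=k+3K(K+2)h$. For small $h_0$ we have $2h\le1$, and $k'\le k_1$ by (4.2). Proposition 4.3(2), (4.9) and $\varepsilon\le1$ give $M(k')\ge3h-o(1)\ge2h$. Hence (4.10) yields
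$$\varepsilon^2+\tfrac34\lambda h^{-2}\le3K(K+2)h .$$
Thus $\lambda\le Ch^3$ and $\varepsilon^2\le Ch$. For small $h_0$ we also obtain $K\varepsilon\le1/4$.

Suppose next that $K\varepsilon\le1/4$, and take $k'=k-\min\{k_0,h/(5\Lambda)\}$. Then $M(k')\ge3h/4-h/5-o(1)\ge h/2$, so (4.10) yields
$$\min\{k_0,h/(5\Lambda)\}\le\lambda\max\{1,4h^{-2}\}.$$
For small $\lambda$ this forces $h<\min\{2,5\Lambda k_0\}$, and then $h^3\le20\Lambda\lambda$. In particular $h\le h_0$.

Each of the two hypotheses thus implies the other, and all conclusions follow. ∎

### 4.4 The asymptotics of $r$, $s$ and $b$

We can now state and prove the main result.

**Theorem 4.5.** Let $0<\rho_1<1$. For sufficiently small $\lambda$, and in the sense of Section 2.4, every global minimizer of $\hat R_n$ has the following properties.

**(a) Below the threshold.** If $\alpha<\alpha_*$, then $L\le C\lambda^2$ and
$$\Big|r-\frac1{\bar h^2}\Big|+\Big|s-\frac{\bar t}{\bar h}\Big|+\Big|b-\frac{\bar c+\bar t}{\bar h}\Big|\le C\sqrt\lambda .$$

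**(b) At the threshold.** If $\alpha=\alpha_*$, then
$$r\sim\Big(\frac{3t_*}{4\lambda\log(1/\lambda)}\Big)^{2/3},\qquad\frac s{\sqrt r}\to t_*,\qquad\frac b{\sqrt r}\to c_*+t_* .$$

**(c) The divergent phase.** There is $\alpha_1>\alpha_*$ such that, for every $\alpha\in(\alpha_*,\alpha_1)$,
$$r\asymp\lambda^{-2/3},\qquad\varepsilon\to0,\qquad\Big|\frac s{\sqrt r}-t_*\Big|+\Big|\frac b{\sqrt r}-c_*-t_*\Big|\le C\sqrt\Delta,$$
where the last constant does not depend on $\Delta$. When first $\lambda\downarrow0$ and then $\Delta\downarrow0$,
$$L\sim k\sim\frac{(1-t_*^2)\,\Delta}{2\alpha_*\log(1/\Delta)} .$$

**(d) No intermediate norms.** Uniformly for $\alpha$ in a compact subinterval of $(\alpha_*,1/\rho_1)$,
$$\text{either}\quad r\le C\qquad\text{or}\quad C^{-1}\lambda^{-2/3}\le r\le C\lambda^{-2/3}.$$
If $\rho_1$ is sufficiently close to $1$, there is an $\alpha\in(\alpha_*,1/\rho_1)$ at which the first alternative holds for all small $\lambda$.

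**(e) Many samples.** If $\alpha>1/\chi$, then $r\le C$. The test error is then at most $\rho_1-\chi+C'/\sqrt\alpha$, where $C'$ is an absolute constant.

*Proof.* **(a)** Proposition 4.2(1), with its parameter increasing to $\bar h$, gives $J\le\lambda\bar h^{-2}+o(1)$. Hence $L\le C\lambda$, $h$ is bounded, and $h\ge\bar h-o(1)$. With $x=\max\{h-\bar h,0\}$,
$$L\le\lambda(\bar h^{-2}-h^{-2})+o(1)\le C\lambda x+o(1).$$
Convexity of $q_\alpha$, Proposition 4.1, (4.3) and the bound $W(k)\le C\sqrt k$ give
$$\bar t\,(h-\bar h)\le q_\alpha(h)\le Q(a,c,h)\le C\sqrt L+o(1).$$
It follows that $x\le C\lambda$, then that $L\le C\lambda^2$, and then that $Q(a,c,h)-q_\alpha(h)\le C\lambda$. By strong convexity, $(a,c)$ is within $C\sqrt\lambda$ of $(\bar a,\bar c)$. We conclude by inverting (3.1):
$$r=h^{-2},\qquad s=\frac{h+a-c}{2h},\qquad b=\frac{h+a+c}{2h}.\tag{4.11}$$

**Estimates common to (b) and (c).** Fix $\theta>1$, and let $\Delta\ge0$ and $h'>0$ be small. Proposition 4.2(2) gives
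$$J\le\theta\,\nu(q_\alpha(h'))+\lambda h'^{-2}+o(1).\tag{4.12}$$
So $k$ and $\varepsilon$ are as small as we wish when $\Delta$ and $\lambda$ are small. In particular $\beta\ne0$ and $K\varepsilon\le1/4$.

By (4.9) and Proposition 4.3(1), some unit triple has $Z\in\mathcal C_k$ and margin at least $\min\{1,h(1-K\varepsilon)\}$. Applying Proposition 4.1 and (4.5) to that triple gives
$$q_\alpha\big(\min\{1,h(1-K\varepsilon)\}\big)\le\big(\sqrt{W(k)}+C\sqrt k\big)^2+o(1).$$
Thus $h$ is also small. The function of $k$ on the right is asymptotic to $2k\log(1/k)$, so its inverse is asymptotic to $\nu$. By (4.8), for sufficiently small $\Delta$ and $\lambda$,
$$k\ge\theta^{-1}\nu(q_\alpha(h)).\tag{4.13}$$

Now apply Proposition 4.1 to the minimizer itself. Since $q_\alpha(h)\ge0$, strong convexity and the smooth dependence in (4.6) give
$$|a-a_*|+|c-c_*|\le C\sqrt{h+W(k)}+C\Delta.\tag{4.14}$$

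**(b)** Let $h_\lambda=\big(4\lambda\log(1/\lambda)/(3t_*)\big)^{1/3}$. By (4.8), $\nu(q_{\alpha_*}(h_\lambda))\sim2\lambda h_\lambda^{-2}$. Combining (4.13) with (4.12) at $h'=h_\lambda$, we get
$$\theta^{-1}\nu(q_{\alpha_*}(h))+\lambda h^{-2}\le\theta\,\nu(q_{\alpha_*}(h_\lambda))+\lambda h_\lambda^{-2}+o(1).$$
Each term on the left is at most $C\lambda h_\lambda^{-2}$, so $x=h/h_\lambda$ stays in a compact subset of $(0,\infty)$. Divide by $\lambda h_\lambda^{-2}$, and let $\lambda\downarrow0$ and then $\theta\downarrow1$. In the limit we obtain $2x+x^{-2}\le3$, which holds only at $x=1$. Hence $h\sim h_\lambda$. The other two limits follow from (4.14) and (4.11).

**(c)** Fix a small $\Delta>0$. From (4.13), and (4.12) at $h'=\lambda^{1/3}$, we get for small $\lambda$
$$\theta^{-1}\nu(q_\alpha(0))\le k\le L\le\theta^2\nu(q_\alpha(0)).$$
With (4.8), this proves the formula for $L$ and $k$. It also shows that $W(k)\le C\Delta$ and that $k$ is bounded below independently of $\lambda$. Since $K\varepsilon\le1/4$, Lemma 4.4 gives $h^3\asymp\lambda$ and $\varepsilon\to0$. The remaining bound follows from (4.14) and (4.11).

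**(d)** Let $q_0>0$ be the minimum of $q_\alpha(0)$ on the interval. If $h\le\min\{1,q_0/6\}$, Proposition 4.1 gives $q_0\le q_0/2+CW(k)+o(1)$. Hence $k\ge2k_0$ for a constant $k_0>0$. Lemma 4.4 now shows that either $r$ is bounded or $h^3\asymp\lambda$.

For the last assertion, let $\delta=\rho_{-1}/\rho_1$ be small, and choose $\alpha$ with $\alpha_+=1-\delta/10$. Comparison with $(0,0)$ shows that the minimizer of $Q(\cdot,\cdot,0)$ satisfies $\alpha_+a^2+(a-c)^2/4\le\delta/2$. So $c=O(\sqrt\delta)$, and
$$q_\alpha(0)\ge-\delta/10+\delta/2-O(\delta^{3/2})\ge\delta/3 .$$
In particular $\alpha>\alpha_*$.

Apply Lemma S.1 below with $\kappa=1$ and $\mathcal B=\{x:\|x_P\|_d\le2\delta,\ x_N\le-1\}$. Its hypothesis holds because
$$(\sqrt{\alpha_+}-2\delta)^2+\alpha_-\psi_2(1)\le(1-2\delta)^2+2\delta<1 .$$
It gives $u$ with $\|u\|\le1$ and $Gu\in\mathcal B$. The network $w=(0,u)$, $b=1$ has $J\le4\delta^2+\lambda$, so the minimizer has $k\le5\delta^2$ for small $\lambda$.

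Under the second alternative, Proposition 4.1 would give $\delta/3\le3h+CW(5\delta^2)+o(1)$ with $h\to0$. By (4.5), this $C$ is an absolute constant. That is impossible for small $\delta$.

**(e)** By (4.1), there is $\tau>0$ such that $L\le\alpha_+-1-2\tau$ for small $\lambda$. So some set $S$ of $m=\lceil(1+\tau)d\rceil$ positive samples has $0<z_i<2$. If $\beta\neq0$, this implies $|a+(\Gamma v)_i|\le h$ on $S$.

Suppose $h\le\delta<1$. Approximate $v$ by a point $v'$ in a fixed $\delta$-net of the sphere, of size at most $(3/\delta)^d$. After its mean is subtracted, the vector $(\Gamma v')_S$ has norm at most $C\delta\sqrt m$. For fixed $S$ and $v'$, this centered vector is standard Gaussian in dimension $m-1$, so the event has probability at most $(C\delta)^{m-1}$. The union bound $2^n(3/\delta)^d(C\delta)^{m-1}$ tends to zero for small $\delta$. Hence $r\le\delta^{-2}$.

For the test error, optimality under scaling of $(\beta,b)$ gives $dJ=|P|-\sum_iy_i\sigma(z_i)$. Optimality under a decrease of $b$ gives
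$$\sum_{i:z_i>0}y_i\ge\sum_i\sigma(z_i)\ge\sum_iy_i\sigma(z_i).$$
The number of training mistakes, $|P|-\sum_{i:z_i>0}y_i$, is therefore at most $dJ$. Given $\eta$ the samples are i.i.d., and half-spaces have VC dimension $d+1$. So training and test error rates differ uniformly by at most an absolute constant times $\sqrt{d/n}$ [15]. Now use (4.1), with $\chi'$ close to $\chi$ and $\lambda$ small. ∎

## 5 The generalization error curve for square loss

### 5.1 Comparison with the earlier equations

At $\alpha=1$, the formulas of [1] give $\gamma^*\to\infty$ as $\lambda\downarrow0$, a positive limit for $s^*$, and
$$r^*\ge\frac{(1+\gamma^*)^2(s^*)^2}{1+2\gamma^*}\longrightarrow\infty .$$
Since $\alpha_*>1$, Theorem 4.5(a) shows that the true $r$ stays bounded there. Hence [1, Theorem 5.1] is false at $\alpha=1$ for every $\rho_1$ and all small $\lambda$.

### 5.2 Equal cluster sizes

Let $\rho_1=1/2$. For $\alpha\le\alpha_*$, equations (4.6) and (4.7) parametrize the limiting curve by $c$:
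$$\frac\alpha2\big(1+\psi_1(c)^2+\psi_2(c)\big)+\alpha^2\psi_1(c)^2=1,\qquad\text{test error}=\tfrac12\Phi(c)+\tfrac12\Phi\big(-c-2\alpha\psi_1(c)\big).$$
Evaluating these formulas gives the following rounded values.

| $\alpha$ | $\downarrow0$ | $0.40$ | $1.01$ | $1.38$ | $\alpha_*\approx1.59$ |
|---|---|---|---|---|---|
| $c$ | $\infty$ | $1$ | $0$ | $-0.4$ | $-0.65$ |
| $r$ | $0$ | $0.12$ | $0.69$ | $4.6$ | $\infty$ |
| test error | $0.500$ | $0.436$ | $0.355$ | $0.376$ | $0.410$ |
| value predicted in [1] | $0.50$ | $0.34$ | $0.47$ | $0.35$ | $0.32$ |

The choice $(s,b)=(1/2,0)$ gives $\chi\ge1/4$. So for $\alpha>4$ the weights are bounded and the test error is at most $1/4+C'/\sqrt\alpha$. The error therefore falls, rises and falls again. Double descent does occur, but the error near $\alpha=1$ is lower than the error at $\alpha_*$.

### 5.3 General cluster sizes

Since $a_*<0$, the error on the positive class at the threshold is $\Phi(-a_*)>1/2$. By part (c), it remains above $1/2$ on an interval beyond $\alpha_*$. There the network fits almost every positive training sample, yet misclassifies most new positive samples.

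For $\rho_1$ near $1$, parts (c) and (d) give an interval of ratios with $r\asymp\lambda^{-2/3}$ at its left end and $r\le C$ at its right end. No intermediate size occurs in between. Thus, for small fixed $\lambda>0$, $r$ cannot converge to a continuous function of $\alpha$.

## 6 Conclusion

For weak regularization, we have replaced the fixed-point equations of [1] by proved asymptotics for the non-convex ReLU problem. The singularity begins at an explicit $\alpha_*>1$ and occupies an interval, on which $r$ has order $\lambda^{-2/3}$.

Our results concern small $\lambda$. We have not determined the constant in front of $\lambda^{-2/3}$, the right end of the divergent phase, or the behavior for $1/\rho_1\le\alpha\le1/\chi$. In particular, it remains open whether the divergent phase ends with a jump when the clusters have equal size.

## Supplementary material

### S.1 Gaussian tools

We use two standard facts [15]. A $C/\sqrt d$-Lipschitz function of a standard Gaussian vector differs from its mean by $o(1)$. An $n\times m$ standard Gaussian matrix has all its singular values between $|\sqrt n-\sqrt m|$ and $\sqrt n+\sqrt m$, up to $o(\sqrt{n+m})$.

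Let $G$ be such a matrix, and let $\tilde g\in\mathbb R^n$ and $g'\in\mathbb R^m$ be independent standard Gaussian vectors. Let $p\in\mathbb R^n$ and $u\in\mathbb R^m$ be unit vectors, one indexed by $i$ and the other by $j$. Gordon's inequality [6] (see also [14]) gives, for deterministic $\phi_{ij}$,
$$\mathbb E\inf_i\sup_j\{\langle p,Gu\rangle+\phi_{ij}\}\ge\mathbb E\inf_i\sup_j\{\langle p,\tilde g\rangle+\langle g',u\rangle+\phi_{ij}\}.$$

We need two consequences. First, for a set $U$ of unit vectors, a function $\phi$ bounded above, and $\kappa\ge0$,
$$\mathbb E\sup_{p\in U}\{\phi(p)-\kappa\|G^Tp\|\}\le\mathbb E\sup_{p\in U}\{\phi(p)+\kappa\langle p,\tilde g\rangle\}-\kappa\,\mathbb E\|g'\|.\tag{S1}$$
Second, any $1$-Lipschitz $f$ satisfies $f(x)=\inf_{x'}\sup_{\|p\|=1}\{f(x')+\langle p,x-x'\rangle\}$. Taking $i=(u,x')$ gives
$$\mathbb E\min_{\|u\|=1}f(Gu)\ge\mathbb Ef(\tilde g)-\sqrt m.\tag{S2}$$
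Estimates of this type are familiar from proofs of Dvoretzky's theorem [6, 11].

From now on $G$ is the $n\times(d-1)$ block of $\Gamma$, and $\tilde g$ is independent of everything else.

**Lemma S.1.** Fix $\kappa,\delta>0$. Let $\mathcal B\subset\mathbb R^n$ be nonempty, closed, convex and independent of $G$. Suppose that $\operatorname{dist}(\kappa\tilde g,\mathcal B)\le\kappa-2\delta$ with probability tending to one. Then, simultaneously for all $x$ with $\|x\|_d\le\delta$, there is $u$ with $\|u\|\le\kappa$ and $x+Gu\in\mathcal B$.

*Proof.* Condition on $\mathcal B$, and let $\phi(p)=-\sup_{x\in\mathcal B}\langle p,x\rangle$. For unit $p$ we have $\phi(p)+\kappa\langle p,\tilde g\rangle\le\sqrt d\operatorname{dist}(\kappa\tilde g,\mathcal B)$. By (S1) and concentration, $-\phi(p)+\kappa\|G^Tp\|\ge\delta\sqrt d$ for all unit $p$. The left side is the support function of the closed convex set $\mathcal B-\{Gu:\|u\|\le\kappa\}$. That set therefore contains the Euclidean ball of radius $\delta\sqrt d$. ∎

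### S.2 Proof of Proposition 4.1

A related capacity bound for perceptrons that are allowed errors is due to Stojnic [13].

By (4.5) and $H\ge0$, the pair $(a,c)$ lies in a fixed compact set. First fix $a$, $c$, $k>0$ and $t=v_1$, and put $\kappa=\sqrt{1-t^2}$. Apply (S2) conditionally on $g$, and note that $tg+\kappa\tilde g$ is standard Gaussian. With concentration, we get for all unit $v$ with $v_1=t$
$$D\ge\operatorname{dist}(a\mathbf 1_P+c\mathbf 1_N+\tilde g,\mathcal C_k)-\kappa-o(1).$$

Put $x^2=2\log(1/k)$. The bound $\mathbb P(X^2>u)\le e^{-u/2}$ gives $\mathbb E\,\sigma(X^2-x^2)\le2k$. Since $\alpha_+<1$, every $S\subset P$ with $|S|\le kd$ satisfies
$$\frac1d\sum_{i\in S}\tilde g_i^2\le kx^2+\frac1d\sum_{i\in P}\sigma(\tilde g_i^2-x^2)\le W(k)+o(1).$$
The square of the distance above is therefore at least $T(a,c)-(\sqrt{W(k)}+|a|\sqrt k)^2-o(1)$. The claim follows from $(\kappa+D)^2\le1-t^2+3D$ and $t=(H+a-c)/(2\mu)$.

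For uniformity, note that the minimum of $D$ over the last $d-1$ coordinates of $v$ is monotone in $k$. It is also Lipschitz in $(a,c,t,\kappa)$ when $\|\Gamma\|_{\rm op}\le C\sqrt d$. Our lower bound for it is continuous in all these parameters, so a finite grid of arbitrarily small mesh suffices. ∎

### S.3 Proof of Proposition 4.2

Let $(a,c,t)$ solve (4.6), and put
$$q=q_\alpha(h),\qquad\kappa=\sqrt{1-t^2},\qquad\xi=a\mathbf 1_P+c\mathbf 1_N+tg .$$
In both parts $1-t^2=T(a,c)-q>0$. By (4.4), it suffices to find $u$ with $\|u\|\le\kappa$ and $\xi+Gu\in\mathcal C_k$, where $k=0$ in part 1 and $k=\theta\nu(q)$ in part 2.

**Part 1.** We have $\operatorname{dist}(\xi+\kappa\tilde g,\mathcal C_0)^2=T+o(1)$ and $T<\kappa^2$. Apply Lemma S.1 to $\mathcal C_0-\xi$.

**Part 2.** Here $q>0$ is small. Define the convex cone
$$\mathcal U=\{p:p_N\ge0,\ \langle p,\xi\rangle\ge\kappa\|G^Tp\|\},$$
and let $U=\{p\in\mathcal U:\|p\|_d=\kappa\}$.

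Let $S\subset P$. Suppose that no $u$ with $\|u\|\le\kappa$ satisfies $\xi+Gu\le0$ with equality on $P\setminus S$. Separating a compact convex set from a closed convex cone then gives $p\in U$ with $p_S\ge0$. So it suffices to find $S$ such that
$$|S|\le kd\quad\text{and}\quad\langle p,\mathbf 1_S\rangle<0\ \text{ for all }p\in U.\tag{S3}$$
There is nothing to prove if $U$ is empty.

*Step 1: the size of $U$.* Let $\Pi$ be the orthogonal projection onto $V=\{x:x_N=0,\ \langle x,\mathbf 1_P\rangle=0\}$, and let $\ell(p)=\langle p,\mathbf 1_P\rangle/d$. Let $\bar p$ be the projection of $\xi+\kappa\tilde g$ onto the cone $\{p:p_N\ge0\}$. By the law of large numbers,
$$\|\bar p\|_d^2\to\kappa^2+q,\qquad\ell(\bar p)\to\alpha_+a,\qquad\|\Pi\bar p\|_d\to\sqrt{\alpha_+}.$$
If $p_N\ge0$ and $\|p\|_d=\kappa$, then
$$\frac{\langle p,\xi+\kappa\tilde g\rangle}d-\kappa^2\le\frac{\langle p,\bar p\rangle}d-\kappa^2=\frac{q-\|p-\bar p\|_d^2}2+o(1).\tag{S4}$$
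We claim that every $p\in U$ satisfies
$$|\ell(p)-\alpha_+a|\le2\sqrt q,\qquad\big|\|\Pi p\|_d-\sqrt{\alpha_+}\big|\le2\sqrt q.\tag{S5}$$
Indeed, on the deterministic set of $p$ with $p_N\ge0$ and $\|p\|_d=\kappa$ that violate (S5), the right side of (S4) is at most $-3q/2+o(1)$. By (S1), applied conditionally on $g$, and by concentration, this set is disjoint from $U$.

Next let $\hat g$ be another independent Gaussian vector, and replace $\xi$ by $\xi+\sqrt{q/\alpha_+}\,\Pi\hat g$. This replaces $q$ by $2q$ in (S4). Then (S1) and the definition of $U$ give $\sqrt{q/\alpha_+}\,\langle p,\Pi\hat g\rangle\le(q+o(1))d$ on $U$. So the uniformly random unit vector $f=\Pi\hat g/\|\Pi\hat g\|$ of $V$ satisfies
$$\sup_{p\in U}\langle p,f\rangle\le(\sqrt q+o(1))\sqrt d.\tag{S6}$$

*Step 2: a common direction.* Every $p\in\operatorname{conv}U$ belongs to $\mathcal U$ and satisfies the first bound in (S5). The number $\alpha_+a=-t/2$ is bounded away from zero. Hence $p$ is a point of $U$ multiplied by $1+O(\sqrt q)$, and so $\|\Pi p\|_d\ge\sqrt{\alpha_+}(1-C\sqrt q)$.

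Let $e_0$ be the unit vector in the direction of the shortest point of the compact convex set $\Pi(\operatorname{conv}U)$. Then
$$\langle p,e_0\rangle\ge(1-C\sqrt q)\sqrt{\alpha_+d}\qquad\text{for all }p\in U.$$

*Step 3: the choice of $S$.* Let $O$ be an orthogonal map of $V$, extended by the identity on $V^\perp$. Replacing $\Gamma$ by $O\Gamma$ preserves its law, and preserves the event that $U$ is nonempty and satisfies (S5). It sends $(U,e_0)$ to $(OU,Oe_0)$. On that event, therefore, $e_0$ is uniform on the sphere of $V$. Moreover, given $e_0$, the law of $U$ is invariant under orthogonal maps of $V\cap e_0^\perp$.

Let $S$ consist of the $\lfloor kd\rfloor$ indices in $P$ where $e_0$ is smallest, and define $x$ by $\Phi(-x)=k/\alpha_+$. The empirical law of the entries of $\sqrt{|P|}\,e_0$ on $P$ is asymptotically standard normal. Hence
$$\langle\mathbf 1_S,e_0\rangle\le-(kx-o(1))\sqrt{d/\alpha_+}.$$
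Write
$$\mathbf 1_S=\frac{|S|}{|P|}\mathbf 1_P+\langle\mathbf 1_S,e_0\rangle e_0+f',\qquad f'\in V\cap e_0^\perp,\quad\|f'\|\le\sqrt{kd}.$$
The vector $f'$ is a function of $e_0$. By the conditional invariance, the law of $\sup_U\langle p,f'\rangle$ is unchanged if $f'$ is given a fresh uniform direction in $V\cap e_0^\perp$. Such a direction is obtained by projecting $f$ onto $e_0^\perp$ and normalizing, which moves $f$ by $o(1)$. So (S6) applies.

Since $\ell<0$ on $U$, we conclude that
$$\sup_{p\in U}\frac{\langle p,\mathbf 1_S\rangle}d\le-kx(1-C\sqrt q)+\sqrt{kq}+o(1).$$
As $q\downarrow0$, we have $kx^2\sim2k\log(1/k)\sim\theta q$. Since $\theta>1$, the right side is negative for small $q$. This proves (S3). ∎

### S.4 Proof of Proposition 4.3

**Choice of $K$ and proof of part 1.** Choose $A$ with $\alpha_++\alpha_-\mathbb E\,\sigma(|X|-A)^2<1$ throughout $\mathcal A$. Apply Lemma S.1 with $\kappa=1$ and $\mathcal B=\{x:x_P=0,\ \|x_N\|_\infty\le A\}$. After rescaling, we find $C_0$ such that every $x\in\mathbb R^n$ admits $u$ with
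$$\|u\|\le C_0\|x\|_d,\qquad(x+Gu)_P=0,\qquad\|(x+Gu)_N\|_\infty\le C_0\|x\|_d.\tag{S7}$$
This is a version of Kashin's representation; compare [7].

The bound $H\le C(1+D)$ from (4.5) remains valid, with one constant $C$, if up to $\zeta d/2$ positive rows are deleted. Take $K\ge2\max\{1,C,C_0\}$. By the first inequality in (4.5), the maximum defining $M(k)$ is attained for every $\Gamma$. Comparison with a triple having $a=c=0$ shows that $M(k)$, and the values of $a,c,D$ at any maximizer, are bounded by a constant. Also, $M(k)$ is $K/\sqrt d$-Lipschitz in $\Gamma$, so it concentrates.

Suppose $M(k)>0$, and take a maximizer. Write $Z=Z^\circ+x$ with $Z^\circ\in\mathcal C_k$ and $\|x\|_d=D$, and take $u$ from (S7). The triple $(a,\,c-C_0D,\,v')$ with $v'=v+(0,u)$ satisfies
$$Z'\in\mathcal C_k,\qquad H'=H-C_0D\ge M(k)+C_0D,\qquad\|v'\|\le1+C_0D .$$
Here $v'\neq0$, since otherwise $Z'\in\mathcal C_k$ would force $a=0$ and $H'\le0$. Dividing the triple by $\|v'\|$ proves part 1.

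For part 2, monotonicity of $M$ and a finite grid reduce the claim to fixed $k$ and $k'$. We proceed in four steps.

**Step 1: a small block of weights acts as fresh noise.** Fix $\delta\in(0,1)$ and put $m=\lfloor\delta d\rfloor$. Split $v=(t,u_1,u_2)$ with $u_1\in\mathbb R^m$, and split $\Gamma=(g,G_1,G_2)$ accordingly. For parameters $(a,c,\kappa)$, define
$$F(x)=\min_{\|u_2\|=\kappa}\operatorname{dist}(a\mathbf 1_P+c\mathbf 1_N+x+G_2u_2,\mathcal C_k),\qquad\bar F(\tau)=\mathbb E_{\tilde g}F(\tau\tilde g).$$
The function $F$ is $1/\sqrt d$-Lipschitz and independent of $(g,G_1)$, and $\bar F$ is $\sqrt{n/d}$-Lipschitz. We claim that, uniformly over bounded $a,c,\kappa,t,u_1$,
$$\Big|F(tg+G_1u_1)-\bar F\big(\sqrt{t^2+\|u_1\|^2}\big)\Big|\le\sqrt\delta\,\|u_1\|+o(1).\tag{S8}$$

Fix the scalar parameters, including $\varrho=\|u_1\|$. Conditionally on $(g,G_2)$, apply (S2) and concentration to the two functions $\pm F(tg+\varrho\,\cdot)$. For all $u_1$ of norm $\varrho$, the value $F(tg+G_1u_1)$ is then within $\varrho\sqrt\delta+o(1)$ of $\mathbb E_{\tilde g}F(tg+\varrho\tilde g)$. By concentration in $g$, this expectation equals $\bar F(\sqrt{t^2+\varrho^2})+o(1)$. A finite grid in the five scalar parameters proves (S8).

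**Step 2: a maximizer is aligned with the signal.** The problem is invariant in law under rotations of the last $d-1$ coordinates. Apply an independent uniform rotation, select a maximizer, and rotate back. The resulting maximizer satisfies
$$\|u_1\|^2=\delta(1-t^2)+o(1)\tag{S9}$$
for each fixed $\delta$.

Take $\delta=K^{-2}$ and $\tau=\sqrt{t^2+\|u_1\|^2}$, so that $\tau\ge1/K-o(1)$. Replace $(t,u_1)$ by $(\tau,0)$, and reoptimize $u_2$ at fixed norm. By (S8), the distance increases by at most $\tau/K+o(1)$. The margin increases by $2\mu(\tau-t)$. Maximality gives $2\mu(\tau-t)\le\tau+o(1)$, and hence
$$t\ge1/(3K).\tag{S10}$$
Steps 1 and 2 also apply after up to $\zeta d/2$ positive rows, chosen independently of $\Gamma$, are deleted.

**Step 3: abandoning samples increases the margin.** Put $\delta=k'-k$. For each $i\in P$, independently take a maximal coupling of $g_i+\delta$ with a standard normal variable $g_i^\circ$. The two differ with probability $2\Phi(\delta/2)-1\le\delta/\sqrt{2\pi}$. When they differ, $g_i^\circ\le\delta/2\le g_i+\delta$, because their densities cross only at $\delta/2$. Set $g_i^\circ=g_i$ on $N$. The matrix $\Gamma^\circ=(g^\circ,G)$ is again standard Gaussian.

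Take a maximizer $(a,c,v)$ for $M(k)$ satisfying (S10), and use the triple $(a-t\delta,c,v)$ with the matrix $\Gamma^\circ$. Its margin is $H+t\delta$. Its vector $Z$ is the old one with $t(g_i+\delta-g_i^\circ)\ge0$ subtracted at each $i\in P$. At most $\delta d$ of these terms are nonzero.

Subtracting the same terms from a point of $\mathcal C_k$ gives a point of $\mathcal C_{k'}$. So the value of $M(k')$ for $\Gamma^\circ$ is at least $M(k)+\delta/(3K)$. By concentration, the values of $M(k')$ for $\Gamma$ and $\Gamma^\circ$ differ by $o(1)$. This proves the lower bound in part 2.

**Step 4: giving up margin recovers samples.** We show that, for $k_0\le k\le k_1$ and all fixed $\delta$ below a constant,
$$M((1-\delta)k)\ge M(k)-C\delta.\tag{S11}$$
Finitely many applications then give the upper bound in part 2, with $\Lambda=C/k_0$.

Delete a uniformly random set $I$ of $m=\lfloor\delta d\rfloor$ positive rows, and let $M^-$ denote the value for the remaining rows. Consider the nearest point of $\mathcal C_k$ at a maximizer for $M(k)$. At most $(1-\delta/\alpha_+)kd+o(d)$ of its nonzero entries in $P$ survive the deletion. Since $\alpha_+<1$,
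$$M^-((1-\delta)k)\ge M(k).$$

Rotate the last $d-1$ coordinates so that the row space of $G_I$ is the block $u_1$. The remaining rows are still standard Gaussian and independent of the deleted rows. Choose a maximizer $(a,c,(t,u_1,u_2))$ for $M^-((1-\delta)k)$ satisfying (S9) and (S10). In particular $\|u_1\|\le2\sqrt\delta$.

For small $\delta$, the least singular value of $G_I$ is at least $\sqrt d/2$. We can therefore solve
$$a\mathbf 1_I+tg_I+(G_1)_Iu_1'=0\qquad\text{with }\|u_1'\|\le C\sqrt\delta .$$
Replace $u_1$ by $u_1'$, and reoptimize $u_2$ at fixed norm. By (S8) for the remaining rows, their distance to the cone increases by at most
$$\sqrt\delta\,(\|u_1\|+\|u_1'\|)+\sqrt\alpha\,\frac{\|u_1\|^2+\|u_1'\|^2}{2t}+o(1)\le C\delta,$$
where the last inequality uses (S10).

The new triple has the same margin, and it has $Z_I=0$. Restoring the deleted rows therefore adds no distance and no nonzero entries. Its weight vector has norm $1+O(\delta)$. The objective $H-KD$ is positively homogeneous and is bounded at this triple, so normalization costs a further $O(\delta)$. This proves (S11). ∎
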